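# A Short Proof of the Optimal Multisection Theorem of Lagouanelle and Soubry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\in C^1([a,b])$, $a<b$, satisfy $L\le f'\le U$ with $L<0<U$, and suppose that $f'$ is identically $L$ or identically $U$ on no subinterval. Lagouanelle and Soubry proved that there is a unique choice of $n$ cutting points maximizing the lower bound given by linear boundary value forms, that it gives the same bound on every section, and that the optimal bounds increase strictly to $\min f$. Their proof uses the Brouwer degree. We prove the same statements with the intermediate value theorem in one variable. The bound on a section $[x,y]$ is written as $P(x)-Q(y)$ with $P$ and $Q$ increasing, so that the optimal cutting points form an orbit of one increasing map.

**Key words:** Generalized kite, global optimization, linear boundary value form, optimal multisection.

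## 1. Introduction

This paper concerns the choice of cutting points in interval branch-and-bound methods for the problem

$$f^*=\min_{x\in X}f(x),\qquad X=[a,b],\quad a<b.$$

Throughout, we make the assumption of Lagouanelle and Soubry [6]:

**(H)** $f\in C^1(X)$, $f'(X)\subseteq[L,U]$ with $L<0<U$, and $f'^{-1}(\{L,U\})$ has no interior point.

Cutting $X$ at $n$ points and bounding $f$ from below on each section gives a lower bound for $f^*$. The two main theorems of [6], Theorems 4 and 5, identify the best cutting points. Their proof obtains existence from the Brouwer degree on a simplex, examines the boundary of that simplex twice, case by case, and then compares solutions through sums of the equations. We know of no other published proof. The case of one cutting point is studied by Vinkó, Lagouanelle and Csendes [9].

The proof below establishes both theorems in full and uses no result from the literature. We fix a level $t$ and place the points from left to right so that every section has bound $t$. Exactly one level makes the last point land on $b$. The points are then automatically in the right order, because they are iterates of an increasing map. No degenerate multisection has to be examined separately.

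The ingredients have precedents. Placing points successively at a prescribed level is the idea of Danilin's best possible saw-tooth cover in Lipschitz optimization [3], analysed by Hansen, Jaumard and Lu [4]. Adjusting a common value until the last piece fits is a familiar device in cake cutting; see [2, 5]. Bounding a difference of increasing functions by its endpoint values is basic in monotonic optimization [8].

The closest general theorem is due to Tilli and Zucco [7, Theorem 2.11 and Corollary 2.15]. They treat optimal partitions for monotone functions of intervals, by compactness and an iterated perturbation of the endpoints. Our optimality argument is a form of their Lemma 2.12. Their theorem, like the equipartition theorem of Avvakumov and Karasev [1], requires one common value on all degenerate intervals. It does not apply directly here, since the bound on $[x,x]$ is $f(x)$. Our contribution is to combine these ideas, through Lemma 1, into a short complete proof.

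Sections 2 and 3 recall the definitions. The whole proof is in Section 4, and Section 5 notes a computational consequence.

We use the following notation.

- $c=-LU/(U-L)$, a positive constant.
- $S_n=\{v\in X^n: v_1\le\dots\le v_n\}$. For $v\in S_n$ we always put $v_0=a$ and $v_{n+1}=b$.

## 2. Linear Boundary Value Forms

Let $a\le x\le y\le b$. On $[x,y]$ the function $f$ lies above the two lines

$$\ell_1(s)=f(x)+L(s-x),\qquad \ell_2(s)=f(y)+U(s-y).$$

The linear boundary value form (*LBVF*) bounds $f$ from below by the minimum of $\max\{\ell_1,\ell_2\}$ on $[x,y]$. Since $\ell_1(x)\ge\ell_2(x)$ and $\ell_1(y)\le\ell_2(y)$, the lines cross in $[x,y]$, and the minimum is attained there. Its value is that of the constant function $(U\ell_1-L\ell_2)/(U-L)$, namely

$$z(x,y)=\frac{Uf(x)-Lf(y)}{U-L}-c\,(y-x).\tag{1}$$

This is the height of the lowest vertex of the parallelogram with sides of slopes $L$ and $U$ and opposite vertices $(x,f(x))$ and $(y,f(y))$.

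## 3. Multisections and Generalized Kites

A vector $v\in S_n$ cuts $X$ into $n+1$ sections. When $a<v_1<\dots<v_n<b$, the union of the corresponding parallelograms is the *$n$-center kite* $K^{(n)}(v)$ of [6]. For any $v\in S_n$, the resulting lower bound is

$$\underline z(v)=\min_{1\le k\le n+1}z(v_{k-1},v_k).$$

The best kite is the one that maximizes $\underline z$.

The nonlinear system of [6] is $\psi^{[n]}(v)=0$. Written in coordinates, the map $\psi^{[n]}:S_n\to\mathbb R^n$ is

$$\psi^{[n]}_k(v)=\frac{f(v_{k+1})-f(v_k)}{U}-\frac{f(v_k)-f(v_{k-1})}{L}-v_{k-1}+2v_k-v_{k+1}.$$

Dividing (1) by $c$ gives $z(x,y)/c=f(y)/U-f(x)/L-(y-x)$, so

$$c\,\psi_k^{[n]}(v)=z(v_k,v_{k+1})-z(v_{k-1},v_k),\qquad k=1,\dots,n.\tag{2}$$

Thus $\psi^{[n]}(v)=0$ means exactly that all $n+1$ sections have the same bound.

## 4. Theoretical Results

LEMMA 1. *Under* (H) *there are continuous strictly increasing bijections $P,Q:\mathbb R\to\mathbb R$ such that*

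$$z(x,y)=P(x)-Q(y)\qquad\text{for } a\le x\le y\le b.$$

*In particular, $f=P-Q$ on $X$.*

*Proof.* For $x\in X$ put

$$P(x)=\frac{U}{U-L}\,\bigl(f(x)-Lx\bigr),\qquad Q(x)=\frac{-L}{U-L}\,\bigl(Ux-f(x)\bigr).$$

The identity is (1). By (H), the derivatives $P'$ and $Q'$ are nonnegative and vanish identically on no subinterval, so $P$ and $Q$ are strictly increasing. Extend both continuously to $\mathbb R$ with slope $1$ outside $X$. ∎

The next statement is Theorem 4 of [6].

(MAIN) THEOREM 1. *Assume* (H) *and let $n\ge1$. The map $\psi^{[n]}$ has exactly one zero $u=u^{(n)}$ in $S_n$, and $a<u_1<\dots<u_n<b$.*

*Proof.* For $t\in\mathbb R$, define the strictly increasing map $T_t:\mathbb R\to\mathbb R$ and the orbit of $a$ under it by

$$T_t(x)=Q^{-1}\bigl(P(x)-t\bigr),\qquad x_0(t)=a,\qquad x_k(t)=T_t\bigl(x_{k-1}(t)\bigr).\tag{3}$$

By (2) and Lemma 1, a vector $v\in S_n$ is a zero of $\psi^{[n]}$ if and only if there is a $t$ such that $v_k=x_k(t)$ for $k=0,\dots,n+1$.

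If $x_{k-1}(t)$ is continuous and nonincreasing in $t$, then $P(x_{k-1}(t))-t$ is continuous and decreases strictly from $+\infty$ to $-\infty$, and so does $x_k(t)$. By induction this holds for every $k\ge1$. Hence there is exactly one number $t_n$ with $x_{n+1}(t_n)=b$, and the only possible zero is given by $u_k=x_k(t_n)$.

It remains to check the order of these points. If $u_1\le u_0$, repeated application of $T_{t_n}$ gives $u_{k+1}\le u_k$ for all $k\le n$, and so $b\le a$, which is false. Therefore $u_0<u_1$, and repeated application of $T_{t_n}$ gives $a=u_0<u_1<\dots<u_{n+1}=b$. ∎

The number $t_n$ is denoted by $\underline z_*^{(n)}$ in [6]. The next statement is Theorem 5 of that paper, with an explicit error bound.

(MAIN) THEOREM 2. *Assume* (H) *and let $n\ge1$.*

1. *$K^{(n)}(u^{(n)})$ is the only $n$-center kite whose sections all have the same lower bound. That bound is $t_n$.*
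2. *It is the unique best $n$-center kite: $\underline z(v)<t_n$ for every $v\in S_n$ other than $u^{(n)}$.*
3. *$t_n<t_p$ whenever $n<p$.*
4. *$0\le f^*-t_n\le c\,(b-a)/(n+1)$. In particular, $t_n\to f^*$ as $n\to\infty$.*

*Proof.* Write $u=u^{(n)}$. Part 1 follows from Theorem 1, (2) and (3).

*Part 2.* Suppose that $v\in S_n$ and $\underline z(v)\ge t_n$. Then $z(v_{k-1},v_k)\ge z(u_{k-1},u_k)$, that is,

$$Q(v_k)-Q(u_k)\le P(v_{k-1})-P(u_{k-1}),\qquad k=1,\dots,n+1.$$

So $v_{k-1}\le u_{k-1}$ implies $v_k\le u_k$, and $v_k\ge u_k$ implies $v_{k-1}\ge u_{k-1}$. Starting from $v_0=u_0$, we get $v_k\le u_k$ for all $k$. Starting from $v_{n+1}=u_{n+1}$, we get $v_k\ge u_k$ for all $k$. Hence $v=u$.

*Part 3.* Let $v=(u_1,\dots,u_n,b)\in S_{n+1}$. Its only new section has bound $z(b,b)\ge z(u_n,b)=t_n$, so $\underline z(v)=t_n$. Its last cutting point is $b$, so $v\ne u^{(n+1)}$ by Theorem 1. Part 2 gives $t_n<t_{n+1}$.

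*Part 4.* Every $x\in X$ lies in some section $[u_{k-1},u_k]$, and there

$$f(x)=P(x)-Q(x)\ge P(u_{k-1})-Q(u_k)=t_n.$$

Thus $f^*\ge t_n$. On the other hand, some section has length at most $(b-a)/(n+1)$. The first term of (1) is a convex combination of two values of $f$, so on that section (1) gives $t_n\ge f^*-c\,(b-a)/(n+1)$. ∎

*Remarks.* Assumption (H) was needed only to know that $f(x)-Lx$ and $Ux-f(x)$ are continuous and strictly increasing. Both theorems therefore hold, without differentiability, whenever all difference quotients of $f$ lie strictly between $L<0$ and $U>0$. The upper bound in Part 4 is attained when $f$ is constant.

EXAMPLE. Take $f(x)=x^2-x$, $X=[0,2]$ and $[L,U]=[-1,3]$, as in [6]. On $X$ we have $P(x)=3x^2/4$ and $Q(x)=x-x^2/4$. For $n=1$, the equation $P(0)-Q(u_1)=P(u_1)-Q(2)$ gives $u_1=\sqrt3-1$ and $t_1=2-\tfrac32\sqrt3\approx-0.598$. This agrees with the entry $-0.60$ in Table 1 of [6].

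## 5. Applications

Under (H), the proof reduces the system $\psi^{[n]}=0$ to the scalar equation $x_{n+1}(t)=b$, whose left side is continuous and strictly decreasing. The root lies in the known interval $[z(a,b),f(a)]$, because

$$z(a,b)\le z(a,u_1)=t_n\le z(a,a)=f(a).$$

In exact arithmetic, bisection on $t$ therefore converges to $t_n$, and (3) then yields the cutting points. Each trial value of $t$ requires $n+1$ inversions of the increasing function $Q$. We have not compared the cost of this procedure with that of the Newton-like methods proposed in [6].

## 6. Conclusion

Under (H), the *LBVF* bound of a section is a difference $P(x)-Q(y)$ of increasing functions of its endpoints. Multisections with equal bounds are therefore orbits of the maps $T_t$. Existence, uniqueness and the ordering of the cutting points follow from one monotone scalar equation. Optimality follows by comparing two multisections from each end, and the strict increase of the optimal bounds follows by adding a cut at $b$.
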